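\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\qed}{\hspace*{\fill}$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}

\begin{document}

\title{Learning to Match Agents with Features under an Unknown Arrival Distribution -- Minimax Regret of a Price-based Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic matching is studied for agents whose features are drawn from an unknown distribution. Agents wait until they are irrevocably placed in groups of a fixed size. Regret is measured against the best grouping in hindsight at every time up to $T$. We give a policy that needs neither the distribution nor the horizon. For Lipschitz rewards on any compact metric space, its regret is minimax optimal up to a factor $\log T$. For $\alpha$-H\"older rewards on $d$-dimensional features, $0<\alpha\leq 2$, we show that the minimax regret has the exact order $\sqrt T$ when $d<\alpha$, $\sqrt{T\log T}$ when $d=\alpha=1$, and $T^{d/(d+\alpha)}$ when $d>\alpha$. In the one remaining case, $d=\alpha=2$, it lies between $\sqrt T$ and $\sqrt{T\log T}$. The exponents persist when a linearly parametrized reward must be learned from noisy feedback. The method also applies to immediate matching from a fixed stock of supply.

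\vspace*{3mm}\noindent{\bf Keywords: }Online Learning; Dynamic Matching; Minimax Regret; Metric Entropy; Optimal Transport
\end{abstract}

\newpage

\section{Introduction}

A matching platform turns a stream of agents into pairs or larger groups, such as riders and drivers or teams of players. The value of a group depends on its members' features. An agent who is not matched today remains available tomorrow, when better partners may have arrived, but a match once made cannot be undone. Whether waiting is worthwhile depends on the distribution of future arrivals, which a new platform does not know.

A natural way to assess a policy is to compare its reward by time $t$ with that of the best grouping of the first $t$ agents. If only one known time mattered, the platform could postpone every decision until then. The comparison is therefore made at all times up to $T$, and the largest expected shortfall is called the all-time regret. We ask how slowly it can grow when nothing is assumed about the arrival distribution.

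The criterion is well studied for finitely many agent types. Kerimov, Ashlagi, and Gurvich \cite{KAG24} and Gupta \cite{G24} obtained bounded regret when arrival rates are known and the fluid linear program is nondegenerate. Wei, Xu, and Yu \cite{WXY23} removed the need to know the rates. Earlier, Nazari and Stolyar \cite{NS19} had given an asymptotically optimal policy that ignores the rates and uses virtual queues of either sign. These guarantees depend on the number of types, and the bounded ones also depend on the distance from degeneracy. They do not identify the regret for continuous features.

Work on continuous features has made other assumptions. Kanoria \cite{K21} analyzed distance costs with uniformly distributed supply and demand, and recently gave a near-optimal policy for uniform arrivals on the line \cite{K26}. Chen et al.\ \cite{CKKZ23} allowed general distributions and smooth rewards, but their supply is present from the start and their policy simulates the demand distribution. Yang and Yu \cite{YY24} also take supply as given. For pairs, one can clear the market every $n$ periods and appeal to the theory of empirical optimal transport; see Manole and Niles-Weed \cite{MN24} and Hundrieser, Staudt, and Munk \cite{HSM24}. With $\alpha$-H\"older rewards in dimension $d$, this loses about $n^{-1/2}+n^{-\alpha/d}$ per period. Up to logarithms, the resulting all-time regret bound is $T^{2/3}+T^{d/(d+\alpha)}$. To our knowledge, the minimax regret has remained undetermined, even for pairs.

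We determine its exponent for every dimension, smoothness, and group size. The term $T^{2/3}$ can be replaced by $\sqrt T$, while $T^{d/(d+\alpha)}$ is unavoidable. This improves polynomially on the batching bound whenever $d<2\alpha$. Our upper and lower bounds agree up to constants, including a factor $\sqrt{\log T}$ at $d=\alpha=1$. The only exception is $d=\alpha=2$, where they differ by $\sqrt{\log T}$. For Lipschitz rewards, we also determine the regret on every compact metric space up to one logarithm. The lower bounds hold even when the distribution is known.

Our policy files agents under finitely many labels and books groups according to label prices. Booking groups before their members arrive is an idea from \cite{NS19,WXY23}, and the accompanying drift calculation is standard (Neely \cite{N10}). Two further ingredients produce the optimal rates. First, prices are electrical potentials on a network of labels. One arrival then moves prices very little, while a maximum principle keeps the backlog small. Second, for smooth rewards an agent is filed under the label that pays best after a quadratic penalty, which need not be the nearest label. This removes the first-order rounding error for every distribution. The underlying approximation by quadratics comes from max-plus methods in control; see Fleming and McEneaney \cite{FM00} and Akian, Gaubert, and Lakhoua \cite{AGL08}.

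Section~\ref{model} sets up the problem and the policy. Section~\ref{metric} treats general metric spaces, and Section~\ref{smooth} treats H\"older rewards. Unknown rewards and fixed stocks are taken up in Section~\ref{ext}. Section~\ref{end} lists what remains open.

\section{Problem and Policy}\label{model}

Fix a group size $r\geq 2$, a compact metric space $\X$ of features, and a continuous reward function $w:\X^r\to[-1,1]$. Until Section~\ref{ext}, $w$ is known. An agent is a pair $\xi=(x,A)$, where $x\in\X$ and $A\subset\{1,...,r\}$ is the nonempty set of roles that the agent can play. A group consists of $r$ distinct agents, the $i$th of whom can play role $i$. It earns $w(\bx)$, where $\bx=(x_1,...,x_r)$ lists their features. Singleton role sets give an $r$-sided market, and full role sets give a market without sides.

One agent $\xi_t$ arrives in each period $t=1,2,...$, drawn independently from a distribution $\mu$. A policy, possibly randomized, may at any time form groups from the unmatched agents who have arrived. Let $V_t$ be its total reward by the end of period $t$. Let $V^*_t\geq V_t$ be the largest total reward of disjoint groups among $\xi_1,...,\xi_t$. The regret at time $t$ and the minimax all-time regret of a reward class $\mathcal{W}$ are
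\begin{equation}
R_t\equiv\E[V^*_t-V_t],\hspace*{.5in}\mathcal{R}_T(\mathcal{W})\equiv\sup_{w\in\mathcal{W}}\;\inf_{\rm policy}\;\sup_\mu\;\max_{t\leq T}R_t.
\end{equation}
Throughout, $c$, $C$, and $T_0$ are positive constants that may change from line to line. They depend only on $r$ and, where these appear, on $d$ and $\alpha$. The symbol $\asymp$ means equality up to such constants.

Call a bounded measurable function $f\geq 0$ on agents {\em feasible} if $\sum_{i=1}^r f(x_i,A_i)\geq w(\bx)$ whenever $i\in A_i$ for every $i$. Any feasible $f$ satisfies $V^*_t\leq\sum_{s\leq t}f(\xi_s)$. Hence,
\begin{equation}\label{fluid}
\E[V^*_t]\leq t\cdot F(\mu),\hspace*{.3in}\mbox{where }F(\mu)\equiv\inf\Big\{\int f\,d\mu\;\Big|\;f\mbox{ is feasible}\Big\}\leq 1.
\end{equation}

The policy is built on a {\em label system}. This consists of a set $\U$ of $N$ labels, a continuous filing value $a:\X\times\U\to(-\infty,0]$, a booking value $W:\U^r\to[-1,1]$, a strictly positive probability vector $\omega$ on $\U$, and a graph Laplacian
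\[ Lh(v)\equiv\sum_{u\in\U}c_{vu}\cdot(h(v)-h(u)),\hspace*{.5in}c_{vu}=c_{uv}\geq 0.\]
Two conditions are required. For some error $\varepsilon\geq 0$ and every $\bx\in\X^r$,
\begin{equation}\label{L1}
w(\bx)-\varepsilon\leq\max_{\bv\in\U^r}\Big[W(\bv)+\sum_{i=1}^r a(x_i,v_i)\Big]\leq w(\bx).
\end{equation}
Also, with $L_i$ denoting the action of $L$ on the $i$th argument,
\begin{equation}\label{L2}
L_iW(\bv)\leq\omega(v_i),\hspace*{.5in}\forall\bv\in\U^r,\;i=1,...,r.
\end{equation}
The matrix $M\equiv\mbox{diag}(\omega)+L$ is positive definite. We define the system's {\em resistance} as
\begin{equation}\label{res}
\Gamma\equiv\max_{v}M^{-1}(v,v)=\max_v\max_{h\neq 0}\frac{h(v)^2}{\langle h,Mh\rangle}.
\end{equation}

Fix a parameter $m>0$ and put $g=\Gamma/m$. The policy keeps an initially empty queue for each role-label pair $(i,v)$. A queue holds either agents or empty seats. When an agent and a seat meet in a queue, the agent takes the seat for good and both leave the queue. Let $z_i(v)$ be the number of agents minus the number of empty seats in queue $(i,v)$. Prices are always given by
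\begin{equation}\label{price}
q_i=-\frac{1}{m}\cdot M^{-1}z_i,\hspace*{.5in}i=1,...,r.
\end{equation}

Each period begins with {\em clearing}. The policy repeatedly performs the first applicable operation below, until neither applies.
\begin{itemize}
\item[(a)] If $\min_{i,v}q_i(v)<-g$, add an idle seat to a minimizing queue. Its occupant will never be matched.
\item[(b)] If $\max_{\bv}[W(\bv)-\sum_i q_i(v_i)]>rg$, book a maximizing $\bv$ by adding one seat to each queue $(i,v_i)$.
\end{itemize}
Then comes {\em filing}. For the arriving agent $(x,A)$, the policy maximizes $a(x,v)+q_i(v)$ over $i\in A$ and $v\in\U$. If the maximum is positive, the agent joins a maximizing queue; otherwise, the agent is set aside. Ties are broken by a fixed order. A booked group is formed as soon as its $r$ seats are taken, and is called {\em pending} until then.

\begin{proposition}\label{master}
Clearing always terminates, and at most $r\cdot(2m+N)$ bookings are ever pending. For every $\mu$ and $t$,
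\[ R_t\leq t\cdot F(\mu)-\E[V_t]\leq r\cdot(2m+N)+t\cdot\Big(\varepsilon+\frac{2\Gamma}{m}\Big).\]
\end{proposition}

The proof is in Appendix~\ref{appA}. After clearing, the prices define a nearly feasible function. The next arrival is independent of it, and so is worth nearly $F(\mu)$ on average. Condition~(\ref{L2}) ensures that no seat is added to a queue that is already far behind. With $m=\sqrt{\Gamma T}$, we obtain
\begin{equation}\label{tuned}
t\cdot F(\mu)-\E[V_t]\leq C\cdot(\varepsilon T+N+\sqrt{\Gamma T}),\hspace*{.5in}\forall t\leq T.
\end{equation}

Knowledge of $T$ is inessential. One can restart in periods $1,2,4,...$, tune each run to its own length, and abandon the agents left from earlier runs. The benchmark $t\cdot F(\mu)$ is additive over runs, and each regret bound below shrinks by a factor of at least $\sqrt 2$ when $T$ is halved. Restarting therefore costs only a constant factor.

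\section{Metric-dependent Bound}\label{metric}

Let $(\X,\rho)$ have diameter 1. Let $\mbox{Lip}(\X)$ be the class of rewards with $|w(\bx)-w(\by)|\leq\sum_i\rho(x_i,y_i)$. For $j=0,1,...$, let $P_j$ be the largest number of points of $\X$ whose pairwise distances exceed $2^{-j}$, and define
\begin{equation}
b_j(T)\equiv\min\Big\{2^{-j}T,\;\sqrt{2^{-j}P_jT}\Big\}.
\end{equation}
A tree of nested nets provides a label system.

\begin{proposition}\label{tree}
For every $J\geq 0$ and $w\in{\rm Lip}(\X)$, there is a label system with
\[ N\leq P_J,\hspace*{.4in}\varepsilon=2r\cdot 2^{-J},\hspace*{.4in}\Gamma\leq 10\cdot\Big(\sum_{j=0}^J\sqrt{2^{-j}P_j}\Big)^2.\]
\end{proposition}

The proofs for this section are in Appendix~\ref{appB}. In the other direction, each scale is an obstacle on its own.

\begin{proposition}\label{lower}
For $T\geq T_0$, there are $w\in{\rm Lip}(\X)$ and $\mu$ under which every policy, even one that knows $\mu$ and $T$, satisfies $\max_{t\leq T}R_t\geq c\cdot\max_{j\geq 0}b_j(T)$.
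\end{proposition}

The proof spreads two sides of a market over $k$ points at mutual distances of at least $\delta$. In $\delta T$ periods, imbalances of total size about $\sqrt{\delta kT}$ build up. A policy must either leave that many agents waiting or pay to match across points in each of $1/\delta$ such windows. The hindsight optimum pays only for the final imbalance. Together, the propositions yield the following.

\begin{theorem}\label{thm-metric}
For every compact metric space $\X$ of diameter 1 and every $T\geq T_0$,
\[ c\cdot\max_{j\geq 0}b_j(T)\leq\mathcal{R}_T({\rm Lip}(\X))\leq C\cdot\sum_{j\geq 0}b_j(T).\]
The two sides differ by a factor of at most $C\log T$. The upper bound is attained by a policy that does not know $T$.
\end{theorem}

The constants do not depend on $\X$. For $k\geq 2$ types with the discrete metric, both sides have order $\min\{T,\sqrt{kT}\}$; here the upper bound also follows from ordinary virtual queues. For the unit interval, the two sides are $\sqrt T$ and $\sqrt T\log T$. We shall see that neither is exact.

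\section{Smoothness-dependent Bound}\label{smooth}

Now let $\X=[0,1]^d$. For $0<\alpha\leq 1$, let $\mathcal{H}_{d,\alpha}$ be the Lipschitz class for the metric $\|x-y\|_\infty^\alpha$. For $1<\alpha\leq 2$, let it be the class of differentiable rewards with
\[ |w|\leq 1,\hspace*{.4in}|\nabla w|\leq 1,\hspace*{.4in}|\nabla w(\bx)-\nabla w(\by)|\leq|\bx-\by|^{\alpha-1},\]
where $|\cdot|$ is the Euclidean norm. Suitably scaled inner products and squared distances belong to $\mathcal{H}_{d,2}$.

Rounding features to a grid of mesh $\eta$ changes even a very smooth reward by order $\eta$. Condition~(\ref{L1}) is more flexible, because an agent's label may depend on the intended partners. This reduces the error to order $\eta^\alpha$ with the same number of labels.

\begin{proposition}\label{grid}
Let $1<\alpha\leq 2$, $w\in\mathcal{H}_{d,\alpha}$, and $\eta\in\{1,1/2,1/4,...\}$. After division of $w$ by a constant, there is a label system with $N=(2/\eta)^d$, $\varepsilon=(1+dr)\cdot\eta^\alpha$, and
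\[ \Gamma\leq C\cdot\left\{\begin{array}{ll}
1,&\mbox{ when }d<\alpha,\\
\log(2/\eta),&\mbox{ when }d=\alpha=2,\\
\eta^{\alpha-d},&\mbox{ when }d>\alpha.
\end{array}\right.\]
\end{proposition}

The proofs for this section are in Appendix~\ref{appC}. The case $d=\alpha=1$ needs more care. All scales contribute equally, and bounding each queue separately loses a factor $\sqrt{\log T}$. We add an operation that keeps prices Lipschitz in the label. The total backlog can then be bounded through Parseval's identity.

\begin{proposition}\label{line}
For every $w\in\mathcal{H}_{1,1}$ and $T\geq 1$, there is a policy such that $t\cdot F(\mu)-\E[V_t]\leq C\sqrt{T\log(2T)}$ for all $\mu$ and $t\leq T$.
\end{proposition}

The matching lower bound on the line treats time as a second spatial coordinate, following Shor \cite{S86} and Kanoria \cite{K21}. The other lower bounds reuse the instances behind Proposition~\ref{lower}.

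\begin{proposition}\label{lower2}
Let $T\geq T_0$. Even against policies that know $\mu$ and $T$, the class $\mathcal{H}_{1,1}$ forces all-time regret $c\sqrt{T\log T}$. For $1<\alpha\leq 2$, the class $\mathcal{H}_{d,\alpha}$ forces all-time regret $c\cdot\max\{\sqrt T,T^{d/(d+\alpha)}\}$.
\end{proposition}

We arrive at our main result.

\begin{theorem}\label{thm-smooth}
For every $r\geq 2$, $d\geq 1$, $0<\alpha\leq 2$, and $T\geq T_0$,
\[ \mathcal{R}_T(\mathcal{H}_{d,\alpha})\asymp\left\{\begin{array}{ll}
\sqrt T,&\mbox{ when }d<\alpha,\\
\sqrt{T\log T},&\mbox{ when }d=\alpha=1,\\
T^{d/(d+\alpha)},&\mbox{ when }d>\alpha.
\end{array}\right.\]
Moreover, $c\sqrt T\leq\mathcal{R}_T(\mathcal{H}_{2,2})\leq C\sqrt{T\log T}$. The upper bounds are attained by policies that do not know $T$.
\end{theorem}

The hard rewards for $\alpha=2$ are polynomials of degree at most two. Further smoothness therefore cannot improve the exponents.

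\section{Unknown Rewards and Fixed Stocks}\label{ext}

Suppose now that $w=w_\theta\equiv\langle\theta,\varphi(\cdot)\rangle$. The map $\varphi:\X^r\to\mathbb{R}^p$ is known and satisfies $|\varphi|\leq 1$, while $\theta$ is an unknown vector with $|\theta|\leq 1$. A formed group reveals $w_\theta(\bx)$ plus noise that is 1-sub-Gaussian conditionally on everything before it. Each arrival is independent of the past, and regret is still measured with $w_\theta$.

We book groups optimistically, using the rarely updated confidence sets of Abbasi-Yadkori, P\'al, and Szepesv\'ari \cite{APS11}. Optimism is compatible with our policy because~(\ref{L2}) is preserved under maxima. Feedback on a booking may be delayed indefinitely, but Proposition~\ref{master} limits how many bookings await feedback at once.

\begin{theorem}\label{thm-bandit}
Suppose that $w_{\theta'}$ belongs to the class of Theorem~\ref{thm-metric} or~\ref{thm-smooth} for every $|\theta'|\leq 1$. Then a policy that knows none of $\theta$, $\mu$, and $T$ attains that theorem's upper bound multiplied by $Cp\log(2T)$.
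\end{theorem}

The proofs for this section are in Appendix~\ref{appD}. Our last result concerns the fully dynamic model of \cite{K21}, with a known reward $w(x,y)$ and arbitrary unknown distributions. A platform holds $m$ supply units. In each period a demand $Y_t\sim\mu_2$ must be matched at once to one of them, and then a new unit $X_t\sim\mu_1$ arrives. All arrivals are independent. Let $F^*$ be the supremum of $\E[w(X,Y)]$ over couplings of $\mu_1$ and $\mu_2$.

\begin{theorem}\label{thm-stock}
For any label system with $r=2$, there is a policy such that, for all $\mu_1$, $\mu_2$, and initial stocks,
\[ \liminf_{T\to\infty}\frac{\E[V_T]}{T}\geq F^*-\varepsilon-\frac{8\Gamma}{m}.\]
For $w\in\mathcal{H}_{d,\alpha}$ and $m\geq 2$, the loss per period can thus be made $O(1/m)$ when $d<\alpha$, $O(m^{-\alpha/d})$ when $d>\alpha$, $O(\log m/m)$ when $d=\alpha=2$, and $O(\log^2m/m)$ when $d=\alpha=1$.
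\end{theorem}

This extends the rate $m^{-1/d}$ of \cite{K21}, for $d\geq 2$, to every Lipschitz reward and every pair of unknown distributions. The rate $m^{-\alpha/d}$ cannot be improved: under uniform distributions and a cost proportional to $|x-y|^\alpha$, a demand is at distance at least $cm^{-1/d}$ from all $m$ units with probability at least $1/2$. For uniform arrivals on the line, the theorem does not improve on \cite{K26}.

\section{Concluding Remarks}\label{end}

We have found the minimax regret exponents for learning to match agents with features. Ignorance of the arrival distribution, the horizon, and a linear reward parameter leaves them unchanged. Two logarithmic gaps remain: the factor $\sqrt{\log T}$ at $d=\alpha=2$, and the factor $\log T$ on general metric spaces. We have also made no attempt to optimize the dependence on $r$, either in the regret or in the search over $N^r$ bookings. Agents who leave after waiting too long would require a different analysis.

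\newpage
\noindent{\bf\Large Appendices}
\appendix
\numberwithin{equation}{section}

\section{Proofs of Section~\ref{model}}\label{appA}

\noindent{\bf Proof of Proposition~\ref{master}: }Let $B$ be the sum of $a(x,v)$ over all filings so far and of $W(\bv)$ over all bookings so far. Write $B_t$ for its value at the end of period $t$. Define
\begin{equation}\label{phi}
\Phi\equiv-\frac{1}{2m}\sum_i\langle z_i,M^{-1}z_i\rangle\leq-\frac{1}{2m}\sum_i\Big(\sum_v z_i(v)\Big)^2.
\end{equation}
The inequality follows from Cauchy--Schwarz and $\langle{\bf 1},M{\bf 1}\rangle=1$. By~(\ref{price}), changing $z_i(v)$ by $\pm 1$ changes $\Phi$ by
\begin{equation}\label{step}
\pm q_i(v)-\frac{M^{-1}(v,v)}{2m}\geq\pm q_i(v)-\frac g2.
\end{equation}
Thus, each operation (a) or (b) raises $B+\Phi$ by at least $g/2$. On the other hand, $n$ consecutive operations raise $B$ by at most $n$ and lower $\sum_{i,v}z_i(v)$ by at least $n$. If clearing never stopped,~(\ref{phi}) would drive $B+\Phi$ to $-\infty$. So it terminates.

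Using the prices after clearing in period $t$, define
\[ f_t(x,A)\equiv\max\Big\{0,\;\max_{i\in A,\,v\in\U}[a(x,v)+q_i(v)]\Big\}.\]
Take agents $(x_i,A_i)$ with $i\in A_i$, and let $\bv$ attain the maximum in~(\ref{L1}). Since (b) does not apply,
\[ \sum_i f_t(x_i,A_i)\geq\sum_i[a(x_i,v_i)+q_i(v_i)]\geq\sum_i a(x_i,v_i)+W(\bv)-rg\geq w(\bx)-\varepsilon-rg.\]
Hence, $f_t+g+\varepsilon$ is feasible. As $\xi_t$ is independent of the past,
\begin{equation}\label{gain}
\E[f_t(\xi_t)\,|\,\mbox{past}]\geq F(\mu)-g-\varepsilon.
\end{equation}
By~(\ref{step}), filing raises $B+\Phi$ by at least $f_t(\xi_t)-g/2$. This also holds when the agent is set aside. Since $B+\Phi$ starts at 0 and $\Phi\leq 0$,
\begin{equation}\label{book}
\E[B_t]\geq t\cdot(F(\mu)-2g-\varepsilon).
\end{equation}

We next bound the number of empty seats. By~(\ref{price}),
\begin{equation}\label{zq}
z_i(v)=-m\cdot[\omega(v)q_i(v)+Lq_i(v)].
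\end{equation}
Just before (a) adds a seat at $(i,v)$, the label $v$ minimizes $q_i$ and $q_i(v)<0$. So $Lq_i(v)\leq 0$ and $z_i(v)>0$. Just before (b) books $\bv$, all prices are at least $-g$, and therefore
\begin{equation}\label{cap}
q_i(v_i)<W(\bv)-rg+(r-1)g\leq 1.
\end{equation}
Moreover, $v_i$ maximizes $u\mapsto W(v_1,...,u,...,v_r)-q_i(u)$. The Laplacian of a function is nonnegative at a maximizer, so $Lq_i(v_i)\leq L_iW(\bv)\leq\omega(v_i)$. Now~(\ref{zq}) gives $z_i(v_i)\geq-2m\omega(v_i)$.

Only (a) and (b) lower $z$. Thus, $z_i(v)\geq-2m\omega(v)-1$ at all times, and there are at most $r\cdot(2m+N)$ empty seats. Each pending booking owns at least one of them.

Finally, by the second inequality in~(\ref{L1}), a formed group earns at least its booking value plus its members' filing values. The remaining terms of $B_t$ are nonpositive filing values and the values of pending bookings, each at most 1. So $V_t\geq B_t-r\cdot(2m+N)$. Combining this with~(\ref{fluid}) and~(\ref{book}) completes the proof. \qed

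\section{Proofs of Section~\ref{metric}}\label{appB}

\noindent{\bf Proof of Proposition~\ref{tree}: }Choose sets $\{o\}=\U_0\subset\U_1\subset\cdots\subset\U_J=\U$, where $\U_j$ is maximal among sets with pairwise distances above $2^{-j}$. Then $|\U_j|\leq P_j$, and every point of $\X$ is within $2^{-j}$ of $\U_j$. Let $W$ be the restriction of $w$ to $\U^r$, and let $a=-\rho$. The Lipschitz property gives~(\ref{L1}) with $\varepsilon=2r\cdot 2^{-J}$.

Put $S=\sum_{j=0}^J\sqrt{2^{-j}P_j}\geq 1$. Join each point of $\U_j\setminus\U_{j-1}$ to a nearest point of $\U_{j-1}$ by an edge of weight $c_j=1/(8S\sqrt{2^{-j}P_j})$. The edge has length at most $2^{1-j}$. Let $\omega_0(v)=\sum_u c_{vu}\rho(v,u)$. Then $L_iW(\bv)\leq\omega_0(v_i)$, and
\[ \sum_v\omega_0(v)\leq 2\sum_{j=1}^J P_jc_j2^{1-j}\leq\frac12.\]
Obtain a probability vector $\omega$ from $\omega_0$ by placing the missing mass at $o$. It is strictly positive and satisfies~(\ref{L2}).

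The path from any $v$ to $o$ uses at most one edge of each level. Telescoping along it and applying Cauchy--Schwarz, we get
\[ h(v)^2\leq\Big(\frac{1}{\omega(o)}+\sum_{j=1}^J\frac{1}{c_j}\Big)\cdot\langle h,Mh\rangle\leq(2+8S^2)\cdot\langle h,Mh\rangle.\]
By~(\ref{res}), $\Gamma\leq 10S^2$. \qed

\noindent{\bf Proof of Proposition~\ref{lower}: }We use two families of instances.

{\em First family.} Suppose there are features $x^-,x^+$ and a number $\beta>0$ such that $w=\beta$ when $x_2=x^-$ and $w=2\beta$ when $x_2=x^+$. Every agent has one role. Role 1, role 2 with feature $x^+$, and role 2 with feature $x^-$ each have probability $1/(2r-1)$. Each further role has probability $2/(2r-1)$. Agents outside role 2 have feature $x^-$.

By time $t$, let $I_t$ count the role-1 agents and $I^+_t$ the agents with feature $x^+$. Put $D_t=I_t-I^+_t$. Let $G_t$ count the groups formed and $G^-_t$ those with $x_2=x^-$. Let $E_t$ be the event that every role has at least $I_t$ arrivals. Its probability tends to 1, and on it,
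\[ \frac{V^*_t-V_t}{\beta}=[I_t-G_t]+[\min\{I_t,I^+_t\}-(G_t-G^-_t)].\]
Since $G_t\leq I_t$ and $G_t-G^-_t\leq I^+_t$, both brackets are nonnegative. The first is at least $(D_t)^+-G^-_t$, and the second is at least $G^-_t-(D_t)^+$. Put $n=\lfloor T/2\rfloor$. Because $G^-_{2n}\geq G^-_n$, on $E_n\cap E_{2n}$ we have
\[ (V^*_n-V_n)+(V^*_{2n}-V_{2n})\geq\beta\cdot[(D_n)^+-(D_{2n})^+].\]
The left-hand side is always nonnegative. The process $D_t$ is a centered random walk, so by the central limit theorem, $\mathbb{P}[D_n\geq\sqrt n,\,D_{2n}\leq 0]$ has a positive limit. Thus, for $T\geq T_0$,
\begin{equation}\label{root}
\max_{t\leq T}R_t\geq c\beta\sqrt T.
\end{equation}
In $\mbox{Lip}(\X)$, take $\rho(x^-,x^+)=1$ and $w(\bx)=(1+\rho(x_2,x^-))/2$.

{\em Second family.} Every agent has one uniformly random role and an independent feature, uniform on a set $\Y$. On $\Y^r$, let $w(\bx)=\beta\cdot(1-\psi(x_1,x_2))$, where $0\leq\psi\leq 1$ and $\psi(y,y)=0$.

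Let $n_t$ be the smallest of the $r$ role counts at time $t$. Let $H$ be the maximum over $t\leq T$ of the expected least $\psi$-cost of $n_t$ disjoint pairs, each made of a role-1 and a role-2 agent. For the policy, let $G_t\leq n_t$ be the number of groups formed, $K_t$ their total $\psi$-cost, and $Q_t=t-rG_t$ the number of unmatched agents. Put $R=\max_{t\leq T}R_t/\beta$. Then $\E[n_t-G_t]+\E[K_t]\leq R+H$. Each role count has mean $t/r$ and variance at most $t$, so $\E[t-rn_t]\leq C\sqrt T$. Therefore,
\begin{equation}\label{wait}
\max_{t\leq T}\E[Q_t]+\E[K_T]\leq C\cdot(R+H+\sqrt T).
\end{equation}

Suppose that $\Y$ has $k$ points, that $\psi\geq\delta$ for distinct points, and that $k\leq\delta T$, where $\delta\leq 1$. Take $\lfloor 1/\delta\rfloor$ consecutive windows of length $\tau=\lfloor\delta T\rfloor\geq k$. In a window $(s,t]$, let $D(y)$ be the number of role-1 arrivals at $y$ minus the number of role-2 arrivals there. A group with $x_1=x_2$ leaves the imbalance of unmatched agents at every point unchanged. Any other group alters two imbalances by one each and costs at least $\delta$. Hence,
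\begin{equation}\label{window}
\sum_{y\in\Y}|D(y)|\leq Q_s+Q_t+\frac{2\cdot(K_t-K_s)}{\delta}.
\end{equation}
Each $D(y)$ is a sum of independent symmetric variables in $\{-1,0,1\}$. Its variance is $\sigma^2=2\tau/(rk)\geq 2/r$, and its fourth moment is at most $3\sigma^4+\sigma^2\leq C\sigma^4$. By H\"older's inequality, $\E|D(y)|\geq c\sigma$. Average~(\ref{window}) over the windows, of which there are at least $1/(2\delta)$, and apply~(\ref{wait}). This gives
\begin{equation}\label{sep}
R\geq c\sqrt{\delta kT}-H-\sqrt T.
\end{equation}

To bound $H$, we use the multiscale matching of Dudley \cite{D69}. Take nested partitions of $\Y$, from the trivial one at level 0 to singletons at level $J$. Suppose that level $j$ has at most $k_j$ parts, and that $\psi\leq\delta_j$ within each part. Pair as many role-1 and role-2 agents as possible within parts, going from level $J$ to level 0. This creates at least $n_t$ pairs. The number of agents left after level $j$ is the sum of the parts' absolute imbalances. By Cauchy--Schwarz, its mean is at most $\sqrt{k_jT}$. So
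\begin{equation}\label{hind}
H\leq\sum_{j=1}^J\delta_{j-1}\sqrt{k_jT}.
\end{equation}

{\em Choice of scale.} Fix a small constant $\gamma\in(0,1)$ and let $T\geq 1/\gamma$. Put $k_j=\min\{P_j,\lfloor\gamma 2^{-j}T\rfloor\}$. Let $J$ maximize $\sqrt{2^{-j}k_jT}$, and call the maximum $b^*$. Since $k_0=1$, we have $b^*\geq\sqrt T$. If $\gamma 2^{-j}T\geq 1$, then $b^*\geq\sqrt{\gamma/2}\cdot b_j(T)$; otherwise, $b_j(T)\leq 1/\gamma$. In either case, $b^*\geq(\gamma/2)\cdot b_j(T)$.

Let $\Y$ consist of $k_J$ points with pairwise distances above $2^{-J}$. Take $\beta=1$, $\psi=\gamma\rho$, and $\delta=\gamma 2^{-J}$. Build nested nets in $\Y$ as in the proof of Proposition~\ref{tree}, and group the points at level $j$ by their first ancestor in the $j$th net, counting a point as its own ancestor. There are at most $\min\{P_j,k_J\}\leq k_j$ parts, each of diameter at most $2^{2-j}$. By~(\ref{hind}),
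\[ H\leq 8\gamma b^*\sum_{j\geq 1}2^{-j/2}\leq 20\gamma b^*.\]
So~(\ref{sep}) gives $R\geq(c\sqrt\gamma-20\gamma)\cdot b^*-\sqrt T$. For $\gamma$ small enough, depending only on $r$, this is at least $c'\max_j b_j(T)-\sqrt T$ with a constant $c'>0$. If $c'\max_jb_j(T)\geq 2\sqrt T$, this instance proves the claim. Otherwise,~(\ref{root}) does. \qed

\noindent{\bf Proof of Theorem~\ref{thm-metric}: }The lower bound is Proposition~\ref{lower}. For the upper bound, let $J$ be the largest integer with $P_J\leq 2^{-J}T$. Then $b_j(T)=\sqrt{2^{-j}P_jT}$ for $j\leq J$, $P_J\leq b_J(T)$, and $2^{-J}T=2b_{J+1}(T)$. Insert Proposition~\ref{tree} into~(\ref{tuned}), and restart as described in Section~\ref{model}. Finally, the terms with $j>\log_2T$ sum to at most 2, while $b_0(T)=\sqrt T$. So the sum is at most $(\log_2T+3)$ times the largest term. \qed

\section{Proofs of Section~\ref{smooth}}\label{appC}

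\noindent{\bf Proof of Proposition~\ref{grid}: }Whitney's theorem (Stein \cite{St70}, Chapter VI) gives a bounded linear extension operator from $C^{1,\alpha-1}([0,1]^{dr})$ to $C^{1,\alpha-1}(\mathbb{R}^{dr})$. Multiply the extension of $w$ by a smooth cutoff that equals 1 on the cube and is supported in $(-1/2,3/2)^{dr}$. Repeat the product with period 2 in every coordinate. After division by a constant, we have a periodic $w$ with $|w|\leq 1$ and
\begin{equation}\label{taylor}
|w(\bx+\bu)-w(\bx)-\langle\nabla w(\bx),\bu\rangle|\leq|\bu|^\alpha,\hspace*{.5in}\forall\bx,\bu\in\mathbb{R}^{dr}.
\end{equation}

Let $\U$ be the grid of mesh $\eta$ on the torus $(\mathbb{R}/2\mathbb{Z})^d$, and let $\kappa=2\eta^{\alpha-2}$. With ${\rm dist}$ denoting the torus distance, define
\[ a(x,v)=-\kappa\cdot{\rm dist}(x,v)^2,\hspace*{.5in}W(\bv)=\min_{\by\in\mathbb{R}^{dr}}[w(\by)+\kappa|\by-\bv|^2].\]
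The function $W$ is periodic and takes values in $[-1,1]$. The second inequality in~(\ref{L1}) is immediate. By considering $|\bu|\leq\eta$ and $|\bu|>\eta$ separately, we also have
\begin{equation}\label{young}
|\bu|^\alpha\leq\eta^\alpha+\frac\kappa2|\bu|^2.
\end{equation}
Given $\bx$, choose a grid point $\bv=\bx+\nabla w(\bx)/(2\kappa)+{\bf e}$ with $|{\bf e}|^2\leq dr\eta^2/4$. For $\by=\bx+\bu$,~(\ref{taylor}) and~(\ref{young}) give
\begin{align*}
w(\by)+\kappa|\by-\bv|^2-w(\bx)-\kappa|\bx-\bv|^2
&\geq-|\bu|^\alpha+\kappa|\bu|^2-2\kappa|{\bf e}||\bu|\\
&\geq-\eta^\alpha-2\kappa|{\bf e}|^2\;\geq\;-(1+dr)\cdot\eta^\alpha.
\end{align*}
Minimizing over $\by$, and using $\sum_ia(x_i,v_i)\geq-\kappa|\bx-\bv|^2$, proves the first inequality in~(\ref{L1}).

Next, write the minimizers that define $W(\bv\pm\bu)$ as $\by\pm{\bf s}$. By the parallelogram law and~(\ref{taylor}),
\begin{align*}
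W(\bv+\bu)+W(\bv-\bu)&=w(\by+{\bf s})+w(\by-{\bf s})+2\kappa|\by-\bv|^2+2\kappa|{\bf s}-\bu|^2\\
&\geq 2W(\bv)-2|{\bf s}|^\alpha+2\kappa|{\bf s}-\bu|^2.
\end{align*}
By convexity and~(\ref{young}), $|{\bf s}|^\alpha\leq 2|\bu|^\alpha+2|{\bf s}-\bu|^\alpha\leq 2|\bu|^\alpha+2\eta^\alpha+\kappa|{\bf s}-\bu|^2$. Hence,
\begin{equation}\label{second}
2W(\bv)-W(\bv+\bu)-W(\bv-\bu)\leq 8|\bu|^\alpha,\hspace*{.5in}\mbox{whenever }|\bu|\geq\eta.
\end{equation}

Let $s$ range over $\{\eta,2\eta,4\eta,...,1\}$, and let $e_1,...,e_d$ be the coordinate vectors. Take $\omega=1/N$ and
\[ Lh(v)=\frac1N\sum_s c_s\sum_{l=1}^d[2h(v)-h(v+se_l)-h(v-se_l)].\]
By~(\ref{second}), condition~(\ref{L2}) holds as long as $8d\sum_sc_ss^\alpha\leq 1$. The characters $v\mapsto\exp({\rm i}\pi\langle k,v\rangle)$, for integer vectors $k\in(-1/\eta,1/\eta]^d$, diagonalize $M$. The eigenvalues are $(1+\lambda_k)/N$, and so
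\[ \Gamma=\sum_k\frac{1}{1+\lambda_k},\hspace*{.3in}\mbox{where }\lambda_k=4\sum_sc_s\sum_{l=1}^d\sin^2\Big(\frac{\pi k_ls}{2}\Big).\]

When $d\neq\alpha$, put $S=\sum_ss^{(\alpha-d)/2}$ and $c_s=s^{-(\alpha+d)/2}/(8dS)$. Each $k\neq 0$ satisfies $1/(2s)<\|k\|_\infty\leq 1/s$ for one $s$, and then $\lambda_k\geq 2c_s$. At most $(3/s)^d$ vectors correspond to a given $s$. Thus, $\Gamma\leq 1+4d\cdot 3^dS^2$. The geometric sum $S$ is at most $C$ when $d<\alpha$ and at most $C\eta^{(\alpha-d)/2}$ when $d>\alpha$.

When $d=\alpha=2$, put $c_\eta=1/(16\eta^2)$ and $c_s=0$ for $s>\eta$. Since $\sin(\pi x/2)\geq x$ on $[0,1]$, we get $\lambda_k\geq|k|^2/4$. Summing over the two-dimensional range of $k$ gives $\Gamma\leq C\log(2/\eta)$. \qed

\noindent{\bf Proof of Proposition~\ref{line}: }Let $N=2\lceil\sqrt{T/\log(2T)}\rceil$ and $\eta=2/N$. Let $\U$ be the grid of mesh $\eta$ on the circle $\mathbb{R}/2\mathbb{Z}$, and write $\bar v\in[0,1]$ for the distance from $v$ to 0. The choices $a(x,v)=-|x-\bar v|$ and $W(\bv)=w(\bar v_1,...,\bar v_r)$ satisfy~(\ref{L1}) with $\varepsilon=r\eta$.

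Let $\Lambda$ be the real symmetric operator that multiplies the character $\exp({\rm i}\pi kv)$ by $|k|$, for $-N/2<k\leq N/2$. Put $M=({\rm Id}+\Lambda)/N$. Then $\langle{\bf 1},M{\bf 1}\rangle=1$, and the resistance~(\ref{res}) is $\Gamma=\sum_k1/(1+|k|)\leq C\log N$. Take $m=\Gamma/\eta\geq 1$, so that $g=\eta$. We will not use~(\ref{L2}).

Run the policy of Section~\ref{model} with one more clearing operation, which takes priority over (a) and (b). If adjacent labels $v,v'$ satisfy $q_i(v')-q_i(v)>4\eta$, make a {\em transfer}: add a seat to queue $(i,v)$, add a voucher to queue $(i,v')$, and subtract $\eta$ from $B$. A voucher is counted in $z$ and takes a seat just as an agent does. It stands for the eventual occupant of its transfer's seat.

Start from a booked seat and pass repeatedly from the voucher occupying a seat to the seat of that voucher's transfer. Each voucher occupies at most one seat, so this chain cannot repeat, and chains from different booked seats are disjoint. Each chain ends at an agent or at an empty seat. A group is formed once all its $r$ chains end at agents. By the Lipschitz property, it earns at least its booking value plus its members' filing values, minus $\eta$ for each transfer in its chains. So it is still true that $V_t$ is at least $B_t$ minus the number of pending bookings, and that there are no more pending bookings than empty seats.

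The difference of two coordinate vectors has squared $M^{-1}$-norm at most $4\Gamma$. A transfer therefore changes $\Phi$ by at least $q_i(v')-q_i(v)-2g$, and raises $B+\Phi$ by more than $\eta$. It changes no total $\sum_vz_i(v)$ and does not raise $B$. As in Appendix~\ref{appA}, each clearing then has finitely many operations (a) and (b). Since $B+\Phi$ is consequently bounded above during it, there are finitely many transfers as well. The proof of~(\ref{book}) is unchanged.

Consider any moment when no transfer applies. Adjacent prices differ by at most $4\eta$, so $\max q_i-\min q_i\leq 4$. The average price of role $i$ always equals $-\sum_vz_i(v)/m$. It starts at 0 and rises only in an operation (a) or (b) involving role $i$, each time by $1/m$. Just before such an operation, no transfer applies and, by the rule for (a) or by~(\ref{cap}), some price of role $i$ is at most 1. Thus, the average never exceeds 6, and at the moment under consideration, $q_i\leq 10$.

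The difference quotient $(h(v+\eta)-h(v))/\eta$ has a Fourier multiplier of modulus $2|\sin(\pi k\eta/2)|/\eta\geq 2|k|$. By Parseval's identity, $N^{-1}\sum_v(\Lambda q_i(v))^2\leq 4$. As $z_i=-(m/N)\cdot(q_i+\Lambda q_i)$, Cauchy--Schwarz gives
\[ \sum_v(-z_i(v))^+\leq m\cdot(10+2).\]
Bookings are made only when no transfer applies. So at most $12rm+1$ bookings are ever pending. With~(\ref{book}), this yields
\[ t\cdot F(\mu)-\E[V_t]\leq C\cdot(m+\eta T)\leq C\cdot\Big(N\log N+\frac TN\Big)\leq C\sqrt{T\log(2T)}\]
for every $t\leq T$. \qed

\noindent{\bf Proof of Proposition~\ref{lower2}: }First, let $1<\alpha\leq 2$. Let $\beta>0$ be a constant small enough that the two rewards below belong to $\mathcal{H}_{d,\alpha}$. The reward $\beta\cdot(1+\langle e_1,x_2\rangle)$ and~(\ref{root}) give the bound $c\sqrt T$. This suffices when $d\leq\alpha$.

When $d>\alpha$, use the second family of Appendix~\ref{appB} with $\psi(x,y)=|x-y|^\alpha/d$. Let $s=2^{-J}$ be the smallest dyadic number with $s^{-d}\leq s^\alpha T/d$, so that $s\asymp T^{-1/(d+\alpha)}$. Take $\Y=\{0,s,...,1-s\}^d$, $k=s^{-d}$, and $\delta=s^\alpha/d$. The partitions into dyadic cubes have $k_j=2^{jd}$ and $\delta_j=2^{-j\alpha}$. By~(\ref{sep}) and~(\ref{hind}),
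\[ R\geq\sqrt T\cdot\Big[c\,s^{(\alpha-d)/2}-C\cdot(J+1)\cdot\max\{1,s^{\alpha-d/2}\}\Big].\]
The ratio of the second term to the first is at most $C\cdot(J+1)\cdot\max\{s^{(d-\alpha)/2},s^{\alpha/2}\}$, which tends to 0. So $R\geq cT^{d/(d+\alpha)}$ for $T\geq T_0$.

Now let $d=\alpha=1$. Use the second family with $\Y=[0,1]$, $\beta=1$, and $\psi(x,y)=|x-y|$. Pair the first $n_t$ agents of roles 1 and 2 in sorted order. The cost is the integral over $y$ of the absolute difference between their counts in $[0,y]$. Hence, $H\leq\sqrt T$.

Let $U_1<\cdots<U_T$ be the order statistics of $T$ uniform variables on $[0,1]$, independent of everything else. Their means $t/(T+1)$ and variances of at most $1/T$ give $\E\sum_t|U_t-t/T|\leq C\sqrt T$. Represent agent $t$, whose feature is $X_t$, by the point $(U_t,X_t)$. Let $I_1,I_2$ be the final counts of roles 1 and 2. Select $n=\min\{I_1,I_2\}$ agents of each of these roles uniformly at random. Given the counts, the selected points form two independent uniform samples in the unit square.

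Match the two samples by keeping every pair that lies in one of the policy's groups, and pairing the remaining points arbitrarily. There are at most $Q_T+|I_1-I_2|$ arbitrary pairs, each of length at most 2. In a kept pair, the earlier agent is unmatched until the later one arrives. So the differences in arrival times sum to at most $\sum_{t\leq T}Q_t$. The total length is therefore at most
\[ K_T+\frac1T\sum_{t\leq T}Q_t+\sum_{t\leq T}\Big|U_t-\frac tT\Big|+2\cdot(Q_T+|I_1-I_2|).\]
By~(\ref{wait}), its mean is at most $C\cdot(R+\sqrt T)$.

The theorem of Ajtai, Koml\'os, and Tusn\'ady \cite{AKT84} states that, with probability tending to 1, every perfect matching between two independent uniform $n$-point samples in the unit square has length at least $c\sqrt{n\log n}$. Since $n\geq T/(2r)$ with probability tending to 1, we obtain $R\geq c\sqrt{T\log T}-\sqrt T$. This proves the claim for $T\geq T_0$. \qed

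\noindent{\bf Proof of Theorem~\ref{thm-smooth}: }When $\alpha\leq 1$ and $d>\alpha$, we have $P_j\asymp 2^{jd/\alpha}$. Up to constants, $b_j(T)$ increases geometrically until $2^j\asymp T^{\alpha/(d+\alpha)}$ and decreases geometrically afterwards. Both sides of Theorem~\ref{thm-metric} thus have order $T^{d/(d+\alpha)}$. When $d=\alpha=1$, use Propositions~\ref{line} and~\ref{lower2}. When $\alpha>1$, insert Proposition~\ref{grid} with $\eta\asymp T^{-1/(d+\alpha)}$ into~(\ref{tuned}), and compare with Proposition~\ref{lower2}. Restarting removes the knowledge of $T$. \qed

\section{Proofs of Section~\ref{ext}}\label{appD}

\noindent{\bf Proof of Theorem~\ref{thm-bandit}: }By restarting, we may assume that $T$ is known. In all three constructions, only the booking value depends on the reward. Write $W_{\theta'}$ for the one that corresponds to $w_{\theta'}$; it is continuous in $\theta'$. We suppress the constant rescaling in Proposition~\ref{grid}, which affects only $C$.

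Let $\Sigma$ be the identity plus the sum of $\varphi(\bx)\varphi(\bx)^\top$ over the groups formed so far. Let $\hat\theta$ be the associated ridge estimate. Theorem 2 of \cite{APS11} states that, with probability at least $1-\delta$, the inequality $\|\hat\theta-\theta\|_\Sigma\leq 1+\sqrt{\log\det\Sigma+2\log(1/\delta)}$ holds after every observation. Since $\det\Sigma\leq(1+T)^p$, there is an event $E$ of probability at least $1-1/T$ on which, throughout the run,
\[ \|\hat\theta-\theta\|_\Sigma\leq\zeta\equiv 1+\sqrt{(p+2)\log(1+T)}.\]

Divide the run into phases. Let $\Sigma_0$ and $\hat\theta_0$ be the values at the start of a phase. The phase ends as soon as a formed group makes $\det\Sigma>2\det\Sigma_0$. There are at most $p\log_2(1+T)$ changes of phase. During a phase, let
\[ \Theta=\{\theta'\,|\,|\theta'|\leq 1,\;\|\theta'-\hat\theta_0\|_{\Sigma_0}\leq\zeta\},\]
or let $\Theta$ be the unit ball if this set is empty. Run the policy with its previous parameters and the booking value $\overline W=\max_{\theta'\in\Theta}W_{\theta'}$. Queues are not reset between phases, and each booking enters $B$ with its value at the time it is made.

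If $\theta'$ attains the maximum at $\bv$, then $\overline W\geq W_{\theta'}$ with equality at $\bv$. So $L_i\overline W(\bv)\leq L_iW_{\theta'}(\bv)$, and~(\ref{L2}) is preserved wherever it was used. The earlier proofs thus show that clearing terminates and that at most $C\cdot(m+N)$ bookings are ever pending.

Whether $\theta\in\Theta$ at the end of clearing is determined before the arrival. When it is so, $\overline W\geq W_\theta$ and~(\ref{gain}) holds. This fails with probability at most $1/T$, and in any case $f_t\geq 0\geq F(\mu)-1$. Hence,~(\ref{book}) holds with an additional loss of at most 1.

A group booked with maximizer $\theta'$ earns at least its contribution to $B$, less the error $\langle\theta'-\theta,\varphi(\bx)\rangle\leq 2$. Groups that are pending at a change of phase have total error at most $Cp\cdot(m+N)\log(2T)$. For any other group, the matrix $\Sigma$ just before its formation satisfies $\Sigma\succeq\Sigma_0$ and $\det\Sigma\leq 2\det\Sigma_0$, so $\Sigma\preceq 2\Sigma_0$. On $E$, its error is then at most $2\sqrt2\,\zeta\|\varphi(\bx)\|_{\Sigma^{-1}}$.

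The number $u=\|\varphi(\bx)\|^2_{\Sigma^{-1}}$ lies in $[0,1]$, and the group raises $\log\det\Sigma$ by $\log(1+u)\geq u/2$. So these numbers sum to at most $2p\log(1+T)$. By Cauchy--Schwarz, the errors of the remaining groups sum to at most $Cp\sqrt T\log(2T)$ on $E$. The complement of $E$ contributes at most 2 in expectation. Altogether, for $t\leq T$,
\[ t\cdot F(\mu)-\E[V_t]\leq Cp\log(2T)\cdot(m+N+\sqrt T)+T\cdot(\varepsilon+2g).\]
Each of $m$, $N$, $\sqrt T$, $T\varepsilon$, and $Tg$ is at most a constant times the bound for known rewards. \qed

\noindent{\bf Proof of Theorem~\ref{thm-stock}: }Label the initial units arbitrarily, and let $z(v)$ count the units with label $v$. At the start of each period, set $q=-4M^{-1}z/m$. For the demand $Y_t$, choose $(v,v')$ to maximize $W(v,v')+a(Y_t,v')-q(v)$, and serve it with any unit labeled $v$. Give the new unit $X_t$ a label $u$ that maximizes $a(X_t,u)+q(u)$, with the same $q$.

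We first check that a unit labeled $v$ exists. The label $v$ maximizes $W(\cdot,v')-q$. By~(\ref{L2}), $Lq(v)\leq\omega(v)$. Since $|W|\leq 1$, we also have $q(v)\leq\langle\omega,q\rangle+2$. But $\langle\omega,q\rangle=\langle{\bf 1},Mq\rangle=-4$. Therefore,
\[ \frac4m\cdot z(v)=-\omega(v)q(v)-Lq(v)\geq\omega(v)>0.\]

Let $f_1(X_t)$ and $f_2(Y_t)$ be the maximal values in the choices for supply and demand. By~(\ref{L1}), $f_1(x)+f_2(y)\geq w(x,y)-\varepsilon$ for all $x,y$. Integrating against any coupling shows that $f_1(X_t)+f_2(Y_t)$ has conditional mean at least $F^*-\varepsilon$.

Let $B$ accumulate $a(X_t,u)+W(v,v')+a(Y_t,v')$, and put $\Phi=-(2/m)\langle z,M^{-1}z\rangle\leq 0$. In one period, $\Phi$ changes by at least $q(u)-q(v)-8\Gamma/m$. So $B+\Phi$ rises by at least $f_1(X_t)+f_2(Y_t)-8\Gamma/m$. By~(\ref{L1}) and $a\leq 0$, the reward $V_T$ is at least $B_T$ plus the filing values of the initial units. Hence, $\E[V_T]$ is at least $T\cdot(F^*-\varepsilon-8\Gamma/m)$ minus a quantity independent of $T$.

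For the rates, use Proposition~\ref{tree} with $2^J\asymp m^{\alpha/d}$ when $\alpha\leq 1$, and Proposition~\ref{grid} with $\eta\asymp m^{-1/d}$ when $\alpha>1$. \qed

\end{document}
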